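\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ex}{\operatorname{ex}}

\title{A sharp threshold for \textit{in silico} screening: $d+1$ hits suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a rare property to relative error $\varepsilon$, with a class of VC dimension $d$, takes on the order of $d/\varepsilon$ positive examples. We show that screening, in which the model chooses the compounds on which it is tested, obeys a different law. For every class of VC dimension $d$, an explicit policy turns $d+1$ random hits into a batch of new compounds whose hit rate tends to one. The only requirement is that the batch be a vanishing fraction of the hits in the library. The hits may be arbitrarily rare, and no margin, smoothness or stability is assumed. The threshold is exact. With fewer than $d$ hits the minimax error is one, and with exactly $d$ hits it converges to the Tur\'an density of the complete $d$-uniform hypergraph on $d+1$ vertices. Above the threshold, we give matching upper and lower bounds jointly in the number of known hits, the batch size and the number of hits in the library. With $O(d)$ hits, the guarantee extends to misspecified classes, with universal constants.
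\end{abstract}

\section{Introduction}

How many active compounds must one have seen in order to pick more of them reliably? Learning theory suggests that the answer depends on how reliable one wants to be. With a class of VC dimension $d$, error $\varepsilon$ costs on the order of $d/\varepsilon$ examples~\cite{ehkv,hanneke-opt}. When the property is rare, it costs about that many \emph{positive} examples~\cite{liu,mansouri}.

Loukas, Kessel, Gligorijevic and Bonneau~\cite{loukas} pointed out that \textit{in silico} screening is a different problem, because a screening model is judged only on the compounds it selects. They asked whether this changes generalization. Their upper bounds deteriorate as the selection becomes stricter and as predicted positives become rarer, which led them to advise against very selective policies for rare properties. What the best possible policy can achieve remained open.

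We answer this question for VC classes. The freedom to select removes the dependence on $\varepsilon$ altogether: \emph{$d+1$ known hits suffice for any accuracy}. Accuracy is paid for with unlabeled compounds instead. The error of our policy is controlled by the ratio between the batch size and the number of hits in the library. It therefore improves as the policy becomes more selective, and it does not depend on how many inactive compounds surround the hits.

The number $d+1$ cannot be lowered when $d\ge2$. With $d-1$ hits, there are classes on which every policy has a hit rate arbitrarily close to zero. With exactly $d$ hits, the optimal worst-case error is a classical constant of extremal combinatorics, a hypergraph Tur\'an density. We also determine how the error depends on further hits and on the batch size, and we show that the phenomenon survives when no classifier in the class is exactly right.

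\section{Minimax theory for \textit{in silico} screening}

We first define the task, then describe the policy, and then state the threshold. Proofs that are not given here are in the appendices.

\subsection{Problem definition}

A \emph{library} is a finite set $\X$ of $N$ compounds. We identify a classifier with its set of predicted positives, so a hypothesis class is a family $\F$ of subsets of $\X$. The library and the class are known. The set $Y\subseteq\X$ of \emph{hits} is unknown. Except in Section~\ref{sec:agnostic}, we assume $Y\in\F$.

Compounds are assayed in uniformly random order until $m$ hits have been found. We write $Z$ for the resulting labeled training set, negatives included, and $T=\{x_1,\dots,x_m\}$ for its hits. A \emph{policy} $\pi$ is a randomized map from the training data to a batch $B\subseteq\X$ with $|B|\le k$. Its screening risk is
\[
 s_k(\pi,Y)=1-\frac1k\,\E\,\bigl|B\cap(Y\setminus T)\bigr|.
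\]
Each of the $k$ slots thus counts as an error unless it holds a \emph{new} hit. For a full batch of unassayed compounds, this is the screening risk of~\cite{loukas} with the zero-one loss and the greedy policy, applied to the classifier that is positive exactly on $B$.

Throughout, $d\ge1$ is an upper bound on the VC dimension of $\F$, and $D\ge2$ is an integer upper bound on its dual VC dimension. The latter is the largest number of members of $\F$ whose Venn diagram has no empty region. By Assouad's inequality~\cite{assouad}, if either dimension equals $v$, then the other is less than $2^{v+1}$. One may therefore always take $D=2^{d+1}-1$.

\begin{definition}[Minimax screening risk]
For $P>m$, let
\[
 s^*_d(m,k,P)=\sup_{\X,\F}\ \inf_\pi\ \max_{Y\in\F:\,|Y|\ge P}s_k(\pi,Y),
\]
where the supremum runs over all finite libraries and all classes of VC dimension at most $d$ that have a member of size at least $P$. We write $s^*_{d,D}$ when the dual VC dimension is also required to be at most $D$.
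\end{definition}

There is no constraint on $N$, so the fraction of hits $|Y|/N$ can be arbitrarily small.

\subsection{Key ingredients of the policy}

A classifier trained on $d+1$ hits is in general inaccurate. The policy trains several such classifiers, and uses them only to decide where to look.

\emph{Ingredient 1: An ensemble of smallest classifiers.} For $S\subseteq\X$, let $G(S)$ be a member of $\F$ of least cardinality that contains $S$. Ties are broken by a fixed rule, and $G(S)=\emptyset$ if there is no such member. This is the usual rule for learning from positive and unlabeled data~\cite{liu}. We need only one fact about it: if $S\subseteq Y\in\F$, then $|G(S)|\le|Y|$.

\emph{Ingredient 2: A held-out hit is always recovered.} Given $x_1,\dots,x_r$ and $I\subseteq[r]$, write $x_I=\{x_i:i\in I\}$. A \emph{confirmation} is a pair $(I,j)$ with $j\notin I$ and $x_j\in G(x_I)$.

\begin{property}\label{prop:confirm}
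If $x_1,\dots,x_{d+1}$ lie in a common member of $\F$, then they admit a confirmation.
\end{property}

\begin{proof}
Otherwise, for every $I\subseteq[d+1]$, the set $G(x_I)\in\F$ contains $x_j$ exactly when $j\in I$. Then $\F$ shatters $d+1$ points.
\end{proof}

This property has no failure probability, which is why the sample size will not depend on the accuracy.

\emph{Ingredient 3: Blocks that classifiers rarely split.} The set $G(x_I)$ may consist mostly of inactive compounds. To locate hits within it, we use a block version of the low-crossing constructions of Welzl and of Chazelle and Welzl~\cite{welzl,cw}.

\begin{property}\label{prop:blocks}
For every $G\subseteq\X$ and every integer $K\ge2$, there is a random family of $\lfloor|G|/K\rfloor$ disjoint $K$-subsets of $G$, called blocks, such that every $F\in\F$ satisfies
\[
 \E\sum_{\text{blocks }A}\frac{|A\cap F|\,|A\setminus F|}{K}\le34\,K^{1/D}|G|^{1-1/D}.
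\]
\end{property}

\begin{definition}[Confirm and expand]\label{def:policy}
Set $K=2\max\{k,m\}$. Find a confirmation $(I,j)$ among the first $d+1$ hits, and draw the blocks of $G(x_I)$. If $x_j$ lies in a block $A$, submit a uniformly random $k$-subset of $A\setminus T$. Otherwise submit nothing.
\end{definition}

The ingredients combine as follows. For a fixed pair $(I,j)$, the blocks are built without looking at $x_j$, which is close to uniform on $Y$. Since $|G(x_I)|\le|Y|$, only a small fraction of $Y$ lies in blocks that $Y$ splits substantially. So $x_j$ is unlikely to land in such a block, and this remains true after summing over all pairs. Property~\ref{prop:confirm} ensures that, for some pair, $x_j$ does land in $G(x_I)$.

\subsection{Selection creates a sharp threshold}

Let $\ex_d(r)$ be the largest number of $d$-subsets of an $r$-set that can be chosen without including all the $d$-subsets of any $(d+1)$-set. The limit
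\[
 \tau_d=\lim_{r\to\infty}\ex_d(r)\Big/\binom rd
\]
exists, and is called the Tur\'an density of the complete hypergraph $K^{(d)}_{d+1}$~\cite{keevash}. Our main result is the following.

\begin{theorem}\label{thm:threshold}
Fix $d,m\ge1$. If $P\to\infty$ and $1\le k=o(P)$, then
\[
 s^*_d(m,k,P)\ \longrightarrow\
 \begin{cases}
 1&\text{if }m<d,\\
 \tau_d&\text{if }m=d,\\
 0&\text{if }m>d.
 \end{cases}
\]
\end{theorem}

The last case follows from a finite-sample bound.

\begin{theorem}\label{thm:policy}
Let $m>d$. For every $Y\in\F$ with $|Y|\ge m$, the confirm-and-expand policy satisfies
\[
 s_k(\pi,Y)\le200\,(d+1)\,2^d\left(\frac{k+m}{|Y|}\right)^{1/D}.
\]
The policy uses neither the negative examples nor the value of $|Y|$.
\end{theorem}

At the critical sample size, $\tau_1=0$ and $\tau_2=1/2$, and Tur\'an's conjectured value of $\tau_3$ is $5/9$~\cite{keevash}. In general $1-\tau_d=\Theta(1/d)$~\cite{pikhurko}. The best guaranteed hit rate therefore goes from $0$ to $\Theta(1/d)$ to $1$ over three consecutive sample sizes. The Tur\'an density appears because, among almost any $d+1$ hits, some $d$ already suffice to fill a batch. The insufficient $d$-sets thus form a hypergraph with almost no copy of $K^{(d)}_{d+1}$. Conversely, we show that every hypergraph with no such copy arises from a class of VC dimension at most $d$.

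The lower bounds apply to policies that do use the negative examples. They also apply to familiar classes. For linear classifiers in $\mathbb R^{3m+2}$, no positive hit rate can be guaranteed from $m$ hits (Appendix~\ref{app:below}), whereas $r+2$ hits suffice in $\mathbb R^r$. A class of infinite VC dimension contains copies of all our hard instances. Hence a fixed number of hits suffices on all libraries if and only if the VC dimension is finite.

\textbf{Practical implications.} Rarity determines how many assays are needed to find the first $d+1$ hits, and has no further effect on the guarantee. The policy operates where the bounds of~\cite{loukas} are vacuous, with greedy selection and a vanishing fraction of predicted positives. It also need not return close analogs of the known hits. For any notion of similarity under which each compound has at most $\Delta$ analogs, the batch can avoid all analogs of known hits, at the price of replacing $m$ by $m(\Delta+1)$ in the bound (Appendix~\ref{app:policy}).

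\section{What do further hits buy?}

Additional hits have two uses. They can reduce the error, and they can protect against a misspecified class.

\subsection{The optimal rate above the threshold}

\begin{theorem}\label{thm:rate}
Let $m>d$ and $k,m\le P/4$, and set
\[
 R=\min\left\{\frac1m,\ \left(\frac{\lceil k/m\rceil}{P}\right)^{1/D}\right\}.
\]
Then $s^*_{d,D}(m,k,P)\le C_d\,R$, where $C_d$ depends only on $d$. If $d\ge2+\log_2(D-1)$, which includes the case $d=D$, then also
\[
 s^*_{d,D}(m,k,P)\ge\frac{R}{16D}.
\]
\end{theorem}

The first term of $R$ is the rate of ordinary classification. The second is the gain from selection, and is attained by spreading the batch over many known hits. Three consequences are worth noting, each in the range where the bounds match.

\textit{The learning curve has a long plateau.} For a single pick, the minimax risk is of order $P^{-1/D}$ for all $m$ between $d+1$ and $P^{1/D}$. Up to factors depending on the dimensions, $d+1$ hits are as useful as polynomially many.

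\textit{Selectivity is necessary.} If $m$ is fixed and the batch is a constant fraction of the hits, then the risk stays bounded away from zero. So the condition $k=o(P)$ in Theorem~\ref{thm:threshold} cannot be dropped when $d\ge2$.

\textit{The two dimensions have separate roles.} The VC dimension sets how many hits must be known, and the dual dimension sets how many the library must contain. Taking $D=2^{d-2}+1$ shows that, in terms of $d$ alone, the best exponent is $2^{-d}$ up to a constant factor.

\subsection{Screening with a misspecified class}\label{sec:agnostic}

We now let $Y$ be an arbitrary subset of the library, and measure misspecification relative to the number of hits:
\[
 \eta(Y)=\min_{F\in\F}\frac{|F\mathbin{\triangle}Y|}{|Y|}.
\]

\begin{theorem}\label{thm:agnostic}
There is a universal constant $C$ with the following property. For every class of VC dimension $d\ge1$ and dual VC dimension at most $D$, and for every $k$, there is a policy that uses $m\le Cd$ hits and satisfies
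\[
 s_k(\pi,Y)\le C\left(\eta(Y)+\left(\frac{k}{|Y|}\right)^{1/D}\right)
\]
for every $Y\subseteq\X$ with $|Y|\ge m$.
\end{theorem}

An ordinary oracle inequality would contain an estimation term of order at least $d/m$, which is a constant at this sample size. No such term appears here.

\textbf{Practical implications.} Collecting a constant multiple of $d$ hits removes the exponential prefactor of Theorem~\ref{thm:policy}. It also brings the error of a small batch to within a constant factor of the approximation error of the class.

\section{Two screening scenarios}

We next specialize Theorem~\ref{thm:policy} to the two kinds of task considered in~\cite{loukas}. Write $c_d=200(d+1)2^d$.

\subsection{Classification of activity under a fixed assay budget}

\begin{corollary}\label{cor:budget}
Let $Y\in\F$ make up a fraction $\gamma$ of the library. Assay $n$ distinct random compounds, where $2d/\gamma\le n\le N$. There is a policy for which the expected fraction of the $k$ slots that do not hold an unassayed hit is at most
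\[
 e^{-\gamma n/8}+\frac nN+c_d\left(\frac{k+d+1}{\gamma N}\right)^{1/D}.
\]
\end{corollary}

As the library grows, only the first term remains. In that limit the screening error of every VC class decays exponentially in the number of assays, uniformly over libraries and over targets with the given hit fraction.

\subsection{Regression of molecular properties}

\begin{corollary}\label{cor:regression}
Let $f:\X\to\mathbb R$ be an unknown injective function whose nonempty superlevel sets belong to $\F$. Measure $f$ on $n\ge d+2$ distinct random compounds, and let $t$ be the $(d+2)$-th largest value observed. There is a policy for which the expected fraction of the $k$ slots that do not hold an unassayed compound with $f>t$ is at most
\[
 c_d\left(\frac{2kn}{N}\right)^{1/D}.
\]
\end{corollary}

One can thus select any $k=o(N/n)$ new compounds so that almost all of them outperform all but $d+1$ of the measured ones.

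\section{Related work}

\textbf{Generalization in screening.} The policy-dependent risk, and the question of how selectivity and rarity affect it, come from Loukas et al.~\cite{loukas}. They prove upper bounds for stable Lipschitz ensembles. Our results are consistent with those bounds, and show that their deterioration is not intrinsic to the task. Searching near a known active compound is a long-standing practice in chemistry~\cite{johnson}. Theorem~\ref{thm:policy} justifies a version of it, with a notion of similarity derived from the class and the other hits.

\textbf{Learning from positive examples.} The closest guarantees that hold for all VC classes need $\widetilde O(d/\varepsilon)$ positives~\cite{liu}, and Mansouri and Ben-David~\cite{mansouri} show that this is nearly optimal for classification. Cohen et al.~\cite{cohen} control precision and recall together for finite classes, again with a sample size proportional to $1/\varepsilon$. Kalavasis et al.~\cite{kalavasis} use the smallest consistent classifier to learn to sample positives. These works aim to cover nearly all of the target. To our knowledge, it was not known that giving up coverage makes the sample size independent of the accuracy for every VC class.

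\textbf{Selective classification.} A classifier that predicts only where all consistent hypotheses agree makes no errors~\cite{elyaniv}. Distribution-free guarantees on its coverage require a finite star number~\cite{hanneke-ref}, and there are classes of VC dimension one for which it can fail to certify any new hit. Our policy has no such restriction, because it accepts a vanishing probability of error.

\textbf{Language generation.} Producing unseen positives is also the goal of generation in the sense of Kleinberg and Mullainathan~\cite{km}. There the examples are adversarial. A fixed number of them suffices exactly when the closure dimension is finite~\cite{lrt}, and VC dimension one does not even ensure sublinear regret~\cite{lrt2}. With uniformly random hits from a finite library, the VC dimension becomes the governing parameter. We borrow the closure operation from this literature for the case $m=d$.

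\textbf{Combinatorial tools.} Property~\ref{prop:blocks} is a variant of the results of~\cite{welzl,cw}, proved in the usual way from Haussler's packing bound~\cite{haussler}. We do not claim it as new. The case $m=d$ uses the averaging argument behind supersaturation~\cite{es}, and its hard instance follows the layout of the secret-sharing scheme of Ito, Saito and Nishizeki~\cite{isn}. The $1/m$ term in Theorem~\ref{thm:rate} comes from the one-inclusion predictor~\cite{hlw}.

\section{Limitations}

Our results are statistical. We report no experiments and make no claim of computational efficiency. The guarantee becomes informative only when the number of hits in the library is at least exponential in $D$, and Theorem~\ref{thm:rate} shows that the exponent $1/D$ is unavoidable in the worst case. The bounds are therefore not numerically useful for large neural networks. The threshold is exact over all classes of a given VC dimension, but an individual class may need fewer hits. The two sides of Theorem~\ref{thm:rate} differ by a factor that depends on the dimensions. Finally, the known hits are assumed to be a random sample. Appendix~\ref{app:policy} allows a bounded sampling bias, but we do not treat hits collected by an arbitrary adaptive campaign.

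\textbf{Broader impact.} This work is theoretical. Methods that reduce the number of assays can lower the cost of discovering useful compounds, and could equally be applied to harmful ones.

\section{Conclusion}

A model that chooses its own test points can generalize far better than one that does not. For VC classes, the number of hits needed for screening is $d+1$, whatever the accuracy and however rare the property, provided that the batch is small compared with the hits available. One hit below that threshold, the optimal error is a Tur\'an density, and two hits below it no positive hit rate can be guaranteed.

\clearpage
\appendix

\section{Analysis of confirm and expand}

\subsection{Proof of Property~\ref{prop:blocks}}

We use Haussler's packing bound~\cite{haussler}. Consider a family of $\{0,1\}$-valued functions on a probability space, of VC dimension at most $D$, and let $0<\delta\le1$. Every subfamily with pairwise $L^1$ distances at least $\delta$ has at most $e(D+1)(2e/\delta)^D$ members. For $D\ge2$ we have $e(D+1)\le3^D$, so this number is at most $(17/\delta)^D$.

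There are finitely many families of blocks and finitely many $F\in\F$. By the minimax theorem, it suffices to fix a distribution $\mu$ on $\F$ and find one family whose cost, averaged over $F\sim\mu$, obeys the bound. Define the pseudometric
\[
 \varrho(x,x')=\mu\{F:F\text{ contains exactly one of }x,x'\}.
\]
This is the $L^1(\mu)$ distance between the functions $F\mapsto\mathbf 1[x\in F]$, which form a family of VC dimension at most $D$.

Let $J=\lfloor|G|/K\rfloor$ and $\delta_j=17j^{-1/D}$. For $j=J,J-1,\dots,1$, we remove from $G$ a block of diameter at most $2\delta_j$. At step $j$ there are at least $jK$ remaining points. If $\delta_j>1$, any $K$ of them will do. Otherwise, a maximal $\delta_j$-separated subset of the remaining points has at most $j$ elements. The balls of radius $\delta_j$ around these elements cover the remaining points, so one ball contains at least $K$ of them.

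The block $A$ removed at step $j$ satisfies
\[
 \E_{F\sim\mu}\frac{|A\cap F|\,|A\setminus F|}{K}
 =\frac1K\sum_{\{x,x'\}\subseteq A}\varrho(x,x')\le K\delta_j.
\]
The total cost is therefore at most
\[
 17K\sum_{j=1}^Jj^{-1/D}\le\frac{17K\,J^{1-1/D}}{1-1/D}\le34\,K^{1/D}|G|^{1-1/D}.\qquad\qed
\]

\subsection{The cost of expanding one compound}

Let $K\ge2k$. Let $X_0$ be an \emph{excluded set} of size at most $K/2$, which may depend on the training data. To \emph{expand $x$ in $G$} means the following. Draw the blocks of $G$ with fresh randomness. If $x$ lies in a block $A(x)$, submit a uniformly random $k$-subset $B$ of $A(x)\setminus X_0$, and otherwise submit $B=\emptyset$.

For $V\subseteq\X$, let $\ell_G(x,V)$ be the expectation, over the blocks, of the quantity that equals $2|A(x)\setminus V|/K$ if $x$ lies in a block and $1$ if it does not. Since $|A(x)\setminus X_0|\ge K/2$, expanding $x$ in $G$ gives
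\begin{equation}\label{eq:one}
 1-\frac1k\,\E|B\cap V|\le\ell_G(x,V),
\end{equation}
whatever the excluded set is. Moreover, every $F\in\F$ satisfies
\begin{equation}\label{eq:sum}
 \sum_{x\in G\cap F}\ell_G(x,V)\le69\,K^{1/D}|G|^{1-1/D}+2\,|F\setminus V|.
\end{equation}
To see this, note that a block $A$ contributes
\[
 \frac{2|A\cap F|\,|A\setminus V|}{K}\le\frac{2|A\cap F|\,|A\setminus F|}{K}+2\,|A\cap(F\setminus V)|.
\]
Sum over the blocks and apply Property~\ref{prop:blocks}. The points outside all blocks contribute at most $\min\{K,|G|\}\le K^{1/D}|G|^{1-1/D}$.

\begin{lemma}\label{lem:main}
Let $r\le d+1$, and let $x_1,\dots,x_r$ be random compounds such that
\[
 \Pr\bigl[x_j=x\mid(x_i)_{i\in I}\bigr]\le\beta
 \qquad\text{for all }x\in\X,\ I\subseteq[r]\text{ and }j\in[r]\setminus I.
\]
If they admit a confirmation, choose any confirmation $(I,j)$ and let $B$ be obtained by expanding $x_j$ in $G(x_I)$. Fix $F\in\F$ and $V\subseteq\X$. Let $\mathcal C$ be the event that all the $x_i$ lie in $F$ and admit a confirmation. Then
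\[
 \E\left[\left(1-\frac{|B\cap V|}{k}\right)\mathbf 1_{\mathcal C}\right]
 \le(d+1)2^d\,\beta\left(69\,K^{1/D}|F|^{1-1/D}+2|F\setminus V|\right).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:one}, and since $\ell_G\ge0$, the left-hand side is at most
\[
 \sum_{(I,j):\,j\notin I}\E\Bigl[\mathbf 1[x_I\subseteq F]\ \mathbf 1[x_j\in G(x_I)\cap F]\ \ell_{G(x_I)}(x_j,V)\Bigr].
\]
There are $r2^{r-1}\le(d+1)2^d$ terms. In each term, condition on $(x_i)_{i\in I}$. This fixes $G=G(x_I)$, and $|G|\le|F|$ whenever $x_I\subseteq F$. The conditional expectation is at most $\beta\sum_{x\in G\cap F}\ell_G(x,V)$, to which we apply~\eqref{eq:sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:policy}}\label{app:policy}

If $|Y|\le2m$, the bound exceeds one. Otherwise, apply Lemma~\ref{lem:main} with $r=d+1$, $F=V=Y$ and $X_0=T$. The hits are a uniform sample without replacement from $Y$, so we may take $\beta=1/(|Y|-d)\le2/|Y|$. By Property~\ref{prop:confirm}, the event $\mathcal C$ always holds. Since $B$ avoids $T$, we obtain
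\[
 s_k(\pi,Y)\le138\,(d+1)2^d\,(K/|Y|)^{1/D}.
\]
The theorem follows from $K\le2(k+m)$ and $138\sqrt2<200$. \qed

\medskip
The same proof gives two variants. To avoid analogs, let $X_0$ consist of the known hits and their analogs, and take $K=2\max\{k,m(\Delta+1)\}$. If the hits are sampled with a bias, so that each has conditional point probabilities at most $\kappa/|Y|$ given the others, then $\beta=\kappa/|Y|$ and the bound is multiplied by at most $\kappa$.

\section{Proof of Theorem~\ref{thm:threshold}}

The case $m>d$ is Theorem~\ref{thm:policy} with $D=2^{d+1}-1$. It remains to treat $m\le d$.

Here and in Appendix~\ref{app:rate}, we generate the assay order by giving the compounds independent clocks that are uniform on $[0,1]$. Let $\sigma$ be the clock of the $m$-th hit. The assayed compounds are those whose clock is at most $\sigma$. Given $Y$, the variable $\sigma$ has the $\mathrm{Beta}(m,|Y|-m+1)$ law, and is independent of $T$ and of the clocks outside $Y$.

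\subsection{Ambiguous sets of hits}

Call an $m$-set $T$ \emph{$q$-ambiguous} if at least $q$ members of $\F$ contain it, and the members that contain it are pairwise disjoint outside $T$. The next lemma shows that negative examples do not resolve such ambiguity.

\begin{lemma}\label{lem:ambiguous}
Suppose that all members of $\F$ have size $P>m$, and draw $Y$ uniformly from $\F$. For every $k$ and every policy,
\[
 \E_Y\,s_k(\pi,Y)\ge(1-\varepsilon_q)\Pr[T\text{ is $q$-ambiguous}],
\]
where $\varepsilon_q$ depends only on $q,m,P$ and tends to zero as $q\to\infty$.
\end{lemma}

\begin{proof}
Reveal the clocks of the assayed compounds to the policy as well. Under every member of $\F$ that is consistent with the observed labels, this record has the same density $(1-\sigma)^{N-|Z|}$. Under every other member it has density zero. The posterior of $Y$ is therefore uniform on the $M$ consistent members.

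Suppose that $T$ is $q$-ambiguous. A compound outside $T$ lies in at most one consistent member, so the posterior expectation of $|B\cap(Y\setminus T)|/k$ is at most $1/M$.

Now condition on $(Y,T,\sigma)$. There are at least $q-1$ members $F\ne Y$ that contain $T$. The sets $F\setminus T$ are disjoint from each other and from $Y$. Such an $F$ is consistent exactly when no compound of $F\setminus T$ has been assayed. These events are independent, and each has probability $u=(1-\sigma)^{P-m}$. For a binomial variable $W$ with parameters $(q-1,u)$,
\[
 \E\frac1{1+W}=\frac{1-(1-u)^q}{qu}\le\min\Bigl\{1,\frac1{qu}\Bigr\}.
\]
We may thus take $\varepsilon_q=\E_\sigma\min\{1,1/(qu)\}$, which tends to zero by dominated convergence.
\end{proof}

\subsection{The case $m<d$}\label{app:below}

Fix $P>m$ and a large integer $H$. For each polynomial $\theta$ of degree at most $m$ with integer coefficients in $[-H,H]$, let
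\[
 Y_\theta=\{(t,\theta(t)):t\in[P]\}.
\]
Let $\F$ consist of these sets, and let $\X$ be their union. Any $m+1$ points of $Y_\theta$ determine $\theta$. So no member contains exactly $m+1$ out of $m+2$ points of another member, and the VC dimension is at most $m+1\le d$.

Suppose that the known hits have first coordinates $t_1,\dots,t_m$. The members that contain $T$ correspond to the polynomials $\theta+c\prod_i(t-t_i)$, with $c\in\mathbb Z$, whose coefficients lie in $[-H,H]$. They are pairwise disjoint outside $T$. The coefficients of $\prod_i(t-t_i)$ are bounded in terms of $P$ and $m$. Hence, for fixed $q$ and uniform $\theta$, the probability that all of $c=1,\dots,q$ are allowed tends to one as $H\to\infty$. Letting $H\to\infty$ and then $q\to\infty$ in Lemma~\ref{lem:ambiguous} gives $s^*_d(m,k,P)=1$.

This class consists of linear classifiers. Indeed, $Y_\theta=\{(t,y)\in\X:(y-\theta(t))^2\le0\}$, and $(y-\theta(t))^2$ is an affine function of the $3m+2$ features $y^2$, $(yt^i)_{0\le i\le m}$ and $(t^i)_{1\le i\le2m}$.

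\subsection{The case $m=d$: lower bound}

Fix $P>d$. Let $\mathcal H$ be a family of $\ex_d(P)$ subsets of $[P]$, each of size $d$, that does not include all the $d$-subsets of any $(d+1)$-set. For $\theta\in[q]^{\mathcal H}$ and $i\in[P]$, write $\theta^{(i)}=(\theta_e)_{e\in\mathcal H,\,i\notin e}$. Set
\[
 Y_\theta=\{(i,\theta^{(i)}):i\in[P]\},
\]
and call $i$ the \emph{position} of the compound $(i,\theta^{(i)})$. Again $\F$ consists of these sets and $\X$ is their union.

Let $I\subseteq[P]$ have size $d$. The compounds of $Y_\theta$ at the positions in $I$ record $\theta_e$ exactly when $I\not\subseteq e$, that is, when $e\ne I$. This has two consequences.

First, the VC dimension is at most $d$. A shattered set $U$ of size $d+1$ would lie in some $Y_\theta$, and so would occupy $d+1$ distinct positions. Some $d$ of these positions form a set $I\notin\mathcal H$, and the corresponding compounds determine $\theta$. Every member that contains these $d$ compounds then contains all of $U$, which contradicts shattering.

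Second, if the positions of $T$ form a set $e\in\mathcal H$, then $T$ is $q$-ambiguous. Exactly $q$ members contain $T$, one for each value of $\theta_e$. They are pairwise disjoint outside $T$, because every compound at a position outside $e$ records $\theta_e$.

The positions of $T$ form a uniformly random $d$-subset of $[P]$. Letting $q\to\infty$ in Lemma~\ref{lem:ambiguous} yields
\[
 s^*_d(d,k,P)\ge\ex_d(P)\Big/\binom Pd\ \longrightarrow\ \tau_d.
\]

\subsection{The case $m=d$: upper bound}

Let $\cl(T)$ be the intersection of all members of $\F$ that contain $T$, so that $\cl(T)\subseteq Y$. Consider the following policy. If the $d$ known hits admit a confirmation $(I,j)$, expand $x_j$ in $G(x_I)$, with $X_0=T$ and $K=2\max\{k,d\}$. Otherwise submit $k$ compounds from $\cl(T)\setminus T$, or nothing if there are fewer than $k$.

Call a $d$-subset $T$ of $Y$ \emph{bad} if it admits no confirmation and $|\cl(T)\setminus T|<k$. Let $b$ be the fraction of $d$-subsets of $Y$ that are bad. By Lemma~\ref{lem:main} with $r=d$ and $D=2^{d+1}-1$, the first branch contributes $O_d((K/P)^{1/D})$ to the risk. The second branch makes no error unless $T$ is bad. Hence $s_k(\pi,Y)\le b+o(1)$, uniformly over $\X$, $\F$ and $Y\in\F$ with $|Y|\ge P$.

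Call a $(d+1)$-subset $U$ of $Y$ a \emph{clique} if all its $d$-subsets are bad. We claim that every clique has an element $x$ with $x\in\cl(U\setminus\{x\})$. Suppose not. Then every $S\subseteq U$ is the intersection of $U$ with a member of $\F$:
\begin{itemize}
\item If $S=U$, the member is $Y$.
\item If $S=U\setminus\{x\}$, such a member exists because $x\notin\cl(S)$.
\item If $|S|\le d-1$, the member is $G(S)$. Indeed, for each $x\in U\setminus S$, the set $S\cup\{x\}$ lies in a bad $d$-subset of $U$. That subset admits no confirmation, so $x\notin G(S)$.
\end{itemize}
So $U$ is shattered, which is impossible. This proves the claim.

Every clique is therefore of the form $T\cup\{x\}$ with $T$ bad and $x\in\cl(T)\setminus T$. There are at most $k\binom{|Y|}d$ such sets. The fraction of $(d+1)$-subsets of $Y$ that are cliques is thus at most $k(d+1)/(P-d)$.

Fix $r>d$ and draw a uniformly random $r$-subset of $Y$. The expected fraction of its $d$-subsets that are bad is $b$. If it contains no clique, then it contains at most $\ex_d(r)$ bad sets. A union bound gives
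\[
 b\le\frac{\ex_d(r)}{\binom rd}+\binom r{d+1}\frac{k(d+1)}{P-d}.
\]
Let $P\to\infty$ with $k=o(P)$, and then let $r\to\infty$. We obtain $\limsup s^*_d(d,k,P)\le\tau_d$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Write $\rho=(\lceil k/m\rceil/P)^{1/D}$, so that $R=\min\{1/m,\rho\}$. Note that $m\ge2$.

\subsection{Upper bound when $\rho\le1/m$}

In this range,
\[
 \frac{k+m}{P}\le\frac{2m\lceil k/m\rceil}{P}=2m\rho^D\le2\rho.
\]
Form $g=\lfloor m/(d+1)\rfloor\ge m/(2d+2)$ disjoint groups $T_1,\dots,T_g$ of $d+1$ consecutive hits. Write $k=k_1+\dots+k_g$ with $0\le k_i\le\lceil k/g\rceil$, and set $K=4(d+1)\lceil k/m\rceil$. Then $K\ge2\max\{k_i,d+1\}$. For each $i$ with $k_i>0$, run confirm and expand on $T_i$ alone, with block size $K$, batch size $k_i$, excluded set $T_i$ and independent randomness. Call the result $B_i$, put $B_i=\emptyset$ if $k_i=0$, and submit $B=\bigcup_iB_i$.

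Let $V_i$ be obtained from $Y$ by removing $T\setminus T_i$ and all the $B_{i'}$ with $i'\ne i$. The sets $B_i\cap V_i$ are disjoint subsets of $B\cap(Y\setminus T)$, and $|Y\setminus V_i|\le k+m$.

Condition on the hits outside the $i$-th group and on the other batches. Then $V_i$ is fixed, and $T_i$ is a uniform sample without replacement from the remaining hits. Lemma~\ref{lem:main} applies with $F=Y$ and $\beta=2/|Y|$, and gives
\[
 1-\frac{\E|B_i\cap V_i|}{k_i}
 \le(d+1)2^d\left(138\Bigl(\frac KP\Bigr)^{1/D}+\frac{4(k+m)}{P}\right)\le C_d\,\rho.
\]
Averaging with weights $k_i/k$ yields $s_k(\pi,Y)\le C_d\,\rho$.

\subsection{Upper bound when $\rho>1/m$}

The one-inclusion theorem~\cite{hlw} provides a deterministic predictor with the following property. For every $U\subseteq\X$ and $Y\in\F$, at most $d$ elements $x\in U$ are mispredicted when the predictor is given the labeled set $U\setminus\{x\}$. Let $\widehat Y$ be the set of unassayed compounds that it predicts to be hits from $Z$. Submit a uniformly random $k$-subset of $\widehat Y$, or nothing if $|\widehat Y|<k$.

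Let $J$ be the number of negatives in $Z$. By symmetry, all sets with $m$ hits and $j$ negatives have the same probability $p_j$ of being the assayed set. We group the pairs $(Z,x)$, where $x$ is an unassayed compound, according to $U=Z\cup\{x\}$. Each $U$ accounts for at most $d$ mispredicted pairs. Hence
\begin{align*}
 \E\,|(Y\setminus T)\setminus\widehat Y|
 &\le d\sum_jp_j\binom{|Y|}{m+1}\binom{N-|Y|}{j}=d\,\frac{|Y|-m}{m+1},\\
 \E\,|\widehat Y\setminus Y|
 &\le d\sum_jp_j\binom{|Y|}{m}\binom{N-|Y|}{j+1}=d\,\E\,\frac{N-|Y|-J}{J+1}.
\end{align*}
Given $\sigma$, the variable $J$ is binomial with parameters $(N-|Y|,\sigma)$, so $\E[1/(J+1)\mid\sigma]\le1/((N-|Y|+1)\sigma)$. The last expectation in the display is therefore at most $\E[1/\sigma]=|Y|/(m-1)$. Writing $W=|\widehat Y\mathbin{\triangle}(Y\setminus T)|$, we get $\E W\le2d|Y|/(m-1)$.

If $W\le|Y|/4$, then $|\widehat Y|\ge|Y|/2\ge k$, and the conditional risk is at most $2W/|Y|$. Otherwise the conditional risk is at most $1\le4W/|Y|$. Thus $s_k(\pi,Y)\le8d/(m-1)\le16d/m$.

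\subsection{Lower bound}

Set $c=1+\lfloor k/(2m)\rfloor\ge\lceil k/m\rceil/2$ and $Q=\max\{2Dm,(2P/c)^{1/D}\}$. Then $Q\le\max\{2Dm,2/\rho\}\le2D/R$. Choose a prime $q\in[Q,2Q]$. The library consists of $c$ copies of each polynomial of degree less than $D$ over $\mathbb F_q$. For $(a,b)\in\mathbb F_q^2$, let $Y_{a,b}$ be the set of compounds whose polynomial $\theta$ satisfies $\theta(a)\ne b$, and let $\F$ consist of these sets. Each has size $cq^D(1-1/q)\ge P$.

\textit{Dimensions.} Suppose that $D+1$ members have a Venn diagram with no empty region. Some polynomial then passes through all $D+1$ corresponding points, so their first coordinates are distinct. Another polynomial passes through the first $D$ points and not the last, which contradicts the uniqueness of interpolation. So the dual VC dimension is at most $D$.

Suppose that $v\ge2$ compounds are shattered. They carry distinct polynomials, and at least $2^{v-2}$ members exclude both of the first two. Each such member corresponds to a common point of the two graphs, so $2^{v-2}\le D-1$. The VC dimension is thus at most $2+\log_2(D-1)\le d$.

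\textit{Risk.} Draw $(a,b)$ uniformly. Let $T_0$ consist of the first $m$ compounds in the assay order, and let $B_0$ be the batch that the policy submits if all of them are hits. The pair $(T_0,B_0)$ is independent of $(a,b)$, and we condition on it. Let $\Gamma\subseteq\mathbb F_q^2$ be the union of the graphs of the polynomials in $T_0$, so that $|\Gamma|\le mq\le q^2/2$. Whenever $(a,b)\notin\Gamma$, we have $T=T_0$ and $B=B_0$.

At most $(c-1)m\le k/2$ slots of $B_0$ hold an unassayed copy of a polynomial in $T_0$. Every other slot is of one of two kinds.
\begin{itemize}
\item It is empty or holds a member of $T_0$. It is then an error whenever $(a,b)\notin\Gamma$, which has probability at least $1/2$.
\item It holds a polynomial that does not occur in $T_0$. The graph of this polynomial has at least $q-m(D-1)\ge q/2$ points outside $\Gamma$. The slot is an error whenever $(a,b)$ is one of these points, which has probability at least $1/(2q)$.
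\end{itemize}
The average risk is therefore at least $1/(4q)\ge1/(8Q)\ge R/(16D)$. \qed

\section{Proof of Theorem~\ref{thm:agnostic}}

All constants implied by $O(\cdot)$ in this section are universal. Write $P=|Y|$, $\eta=\eta(Y)$ and $\rho=(k/P)^{1/D}$. We may assume $\eta\le1$. Let $F\in\F$ attain the minimum in the definition of $\eta$, so that $|F|\le2P$.

We use uniform convergence~\cite[Theorem~6.8]{ssbd}: with $O((d+\log(1/\delta))/\varepsilon^2)$ independent samples, with probability at least $1-\delta$, the empirical frequencies of all members of $\F$ are within $\varepsilon$ of their probabilities. Fix a sample size $a=O(d)$ that suffices for $\varepsilon=1/4$ and $\delta=8^{-d}$.

\subsection{The policy}

Let $m=a+3d+(d+1)$, $K=2\max\{k,m\}$ and $X_0=T$. Let $G$ be a smallest member of $\F$ that contains at least three quarters of the first $a$ hits, or $G=\emptyset$ if there is none.
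\begin{enumerate}
\item If one of the next $3d$ hits lies in $G$, expand the first such hit in $G$.
\item Otherwise, look for a confirmation among the last $d+1$ hits and expand it as in Lemma~\ref{lem:main}. If there is none, submit nothing.
\end{enumerate}

\subsection{Reduction to independent hits}

Assouad's inequality gives $d<2^{D+1}$, so $m^{1/D}=O(1)$. It follows that $(K/P)^{1/D}=O(\rho)$ and
\[
 \min\{1,m^2/P\}\le(m^2/P)^{1/D}=O(\rho).
\]
The policy depends only on the sequence of hits, and is also defined when that sequence has repetitions. Sampling $m$ hits with and without replacement gives laws at total variation distance at most $\min\{1,m^2/P\}$. At an additive cost of $O(\rho)$, we may therefore assume that the hits are independent and uniform on $Y$.

\subsection{The two branches}

Let $\mathcal E$ be the event that $F$ contains at least three quarters of the first $a$ hits. Markov's inequality gives $\Pr[\mathcal E^c]\le4\eta$, so it suffices to bound the loss on $\mathcal E$. On this event, $|G|\le|F|\le2P$. Let $\mathcal U$ be the uniform convergence event for the first $a$ hits. Then $\Pr[\mathcal U^c]\le8^{-d}$, and $|G\cap Y|\ge P/2$ on $\mathcal E\cap\mathcal U$.

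\textit{First branch.} Condition on the first $a$ hits, and assume that $\mathcal E$ holds. A given $x\in G\cap Y$ is expanded in this branch with probability at most $3d/P$. By symmetry, this probability is also at most $1/|G\cap Y|$. It is thus at most $w/P$, where $w=2$ on $\mathcal U$ and $w=3d$ otherwise. Note that $\E w\le2+3d\,8^{-d}\le3$.

At most $\eta P$ of these compounds $x$ lie outside $F$, and each causes a loss of at most one. To the others we apply~\eqref{eq:one} and~\eqref{eq:sum} with $V=Y$. The first branch contributes at most
\[
 \frac3P\Bigl(\eta P+69\,K^{1/D}(2P)^{1-1/D}+2\eta P\Bigr)=O(\eta+\rho).
\]

\textit{Second branch.} The probability that $\mathcal E$ holds and this branch is entered is at most $\Pr[\mathcal U^c]+2^{-3d}\le2\cdot8^{-d}$. This event is independent of the last $d+1$ hits. With probability at least $1-(d+1)\eta$, these hits all lie in $F$, and they then admit a confirmation by Property~\ref{prop:confirm}. By Lemma~\ref{lem:main} with $\beta=1/P$ and $V=Y$, the conditional risk is at most
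\[
 (d+1)\eta+(d+1)2^d\,O(\eta+\rho).
\]
Since $(d+1)2^d\,8^{-d}\le1$, the second branch also contributes $O(\eta+\rho)$. \qed

\section{Proofs for the two scenarios}

\subsection{Proof of Corollary~\ref{cor:budget}}

The number of hits among the $n$ assays is hypergeometric with mean $\gamma n\ge2d$. The Chernoff bound remains valid without replacement~\cite{hoeffding}, so this number is at most $d$ with probability at most $e^{-\gamma n/8}$. If it is larger, submit the batch of Definition~\ref{def:policy} for $m=d+1$, ignoring all assays after the $(d+1)$-th hit. Theorem~\ref{thm:policy} gives the last term of the bound.

It remains to count the selected compounds that were among the ignored assays. Condition on the assays up to the $(d+1)$-th hit, and suppose that there are $j\le n$ of them. The ignored assays are then independent of the batch, and include each remaining compound with probability $(n-j)/(N-j)\le n/N$. \qed

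\subsection{Proof of Corollary~\ref{cor:regression}}

Let $Y=\{x:f(x)>t\}\in\F$. Given $t$, the $d+1$ best assayed compounds, listed in random order, are a uniform sample without replacement from $Y$. They are the only assayed members of $Y$. Run confirm and expand on them. By Theorem~\ref{thm:policy} and Jensen's inequality, the risk is at most
\[
 c_d\Bigl((k+d+1)\,\E\,|Y|^{-1}\Bigr)^{1/D}.
\]
We have $\Pr[|Y|=j]=\binom j{d+1}\binom{N-1-j}{n-d-2}\big/\binom Nn$. Therefore
\[
 \E\,|Y|^{-1}
 =\frac{\sum_j\binom{j-1}{d}\binom{N-1-j}{n-d-2}}{(d+1)\binom Nn}
 =\frac{\binom{N-1}{n-1}}{(d+1)\binom Nn}
 =\frac{n}{(d+1)N}.
\]
The claim follows from $(k+d+1)/(d+1)\le2k$. \qed

\end{document}
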